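\documentclass[fleqn,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\cO}{\mathcal O}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Minimax Rates and Asymptotic Normality in the Heterogeneous Spatiotemporal GARCH Model: Estimation Faster than Root-$T$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the heterogeneous spatiotemporal GARCH($p,q$) model of Aouri and Otto, observed at $m$ sites of the unit square over $T$ periods, where $m\to\infty$ and $T/\log m\to\infty$. The innovations are Gaussian fields of Mat\'ern type with smoothness $\nu$, and the parameter surfaces have H\"older smoothness $\kappa\ge2\nu$. The kernel-weighted quasi-likelihood estimator is shown to have the same asymptotic variance as the estimator from a single site. We construct asymptotically normal estimators from spatial contrasts of the residuals that converge faster. For a known innovation covariance they attain the minimax rate, which is
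$\min\{(mT)^{-\kappa/(2\kappa+2)},\,T^{-1/2}m^{-\nu/(2\nu+2)}\}$
at an observed site and has the additional term $m^{-\kappa/2}$ between sites. No logarithmic factor is lost. If the Mat\'ern range is unknown and $\kappa\le2$, the rate between sites remains attainable for $\beta_j$ and $\alpha_i/\omega$, whereas $\omega$ and $\alpha_i$ cannot be estimated faster than $T^{-1/2}$.
\end{abstract}

\section{Introduction}

Asset returns pass through calm and turbulent periods, and related assets tend to do so together. GARCH models \citep{Engle,Boll} describe the first of these features. To describe both, \citet{AO}, building on \citet{ABK}, attach a GARCH recursion to every point of a continuous domain. The coefficients change smoothly with the location, and the innovations form a spatially correlated field. Predicting volatility at a new location then requires an estimate of the parameter surfaces at that location.

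Earlier work on this kind of problem falls into three groups. (1) Kernel methods pool the marginal criteria of nearby sites, as is done in time by \citet{DSR}. \citet{SR} developed this approach for autoregressions with location-dependent parameters, \citet{Kim} announces an ARCH version, and \citet{AO} use it for the present model. (2) Minimax theory for the mean of $T$ random functions on a common design gives rates of the form $T^{-1/2}$ plus smoothing and discretisation errors \citep{CY,BHH}. (3) In geostatistics, local increments of a single Gaussian field are used to estimate its roughness and scale \citep{IL,KNS}. In particular, \citet{AS} estimate a deterministic function that multiplies a Mat\'ern field.

The main theorems of \citet{AO} assert consistency and $\sqrt T$-asymptotic normality for a fixed number $m$ of sites, and the case $m,T\to\infty$ is left open. This case cannot be avoided. For fixed $m$, a surface can be altered between the sites without changing the law of the data, so no estimator is consistent there. Moreover, adding sites does not reduce the variance of the kernel estimator, because nearby sites have almost identical scores. The methods in the third group do not apply directly either, since the volatility field is random, heavy-tailed and as rough as the innovations. To our knowledge, neither a rate faster than $T^{-1/2}$ nor a lower bound was available for this model.

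In this paper we determine the minimax rate when $m$ and $T$ both grow. We apply the increments of the third group to GARCH residuals and obtain asymptotically normal estimators, valid up to the boundary of the domain. Their rate is
\begin{equation}\label{rate}
r_{m,T}=\min\Bigl\{(mT)^{-\kappa/(2\kappa+2)},\;T^{-1/2}m^{-\nu/(2\nu+2)}\Bigr\},
\end{equation}
plus an interpolation error $m^{-\kappa/2}$ between sites, and we prove a matching lower bound. The first entry of \eqref{rate} is the classical rate for smoothing $mT$ independent observations. The second is smaller for long series and arises from the spatial correlation. We also identify the parameters that keep the fast rate when the covariance must be estimated.

Section~\ref{sec:model} contains the model, the estimators and the results. Section~\ref{sec:exp} specialises them to the exponential covariance, and Section~\ref{sec:concl} concludes. All proofs are in the Appendix.

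\section{Heterogeneous Spatiotemporal GARCH Model}\label{sec:model}

Let $\mathcal D=[0,1]^2$ and $1\le q\le p$. For $s\in\mathcal D$, let $\{Z_t(s):t\in\mathbb Z\}$ be the causal stationary solution of
\begin{equation}\label{model}
Z_t(s)=\sigma_t(s)\eta_t(s),\qquad
\sigma_t^2(s)=\omega(s)+\sum_{i=1}^q\alpha_i(s)Z_{t-i}^2(s)+\sum_{j=1}^p\beta_j(s)\sigma_{t-j}^2(s).
\end{equation}
Write $\Theta(s)$ for the vector of coefficients. We observe $Z_t(s_u)$ for $1\le t\le T$ and $1\le u\le m$, and we estimate $\Theta(s_0)$ at a point $s_0\in\mathcal D$.

\subsection{Model Assumptions}

\begin{assumption}\label{a1}
The $\eta_t$ are independent copies of a centred stationary Gaussian field on $\mathbb R^2$ with unit variance. Its spectral density satisfies $f(\xi)\asymp(1+|\xi|^2)^{-\nu-1}$ for some $\nu>0$.
\end{assumption}

This covers the Mat\'ern densities $f_\varrho(\xi)=\nu\pi^{-1}\varrho^{-2\nu}(\varrho^{-2}+|\xi|^2)^{-\nu-1}$ with range $\varrho$, the leading example of \citet{AO}. Their theorems are stated for more general stationary fields. Some restriction is needed to improve on $T^{-1/2}$, since a stationary field may be constant in space.

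Let $\mathcal P$ be the set of vectors $\theta=(\omega,\alpha_1,\dots,\alpha_q,\beta_1,\dots,\beta_p)$ with positive entries and $\sum\alpha_i+\sum\beta_j<1$. Put $\mathcal A_\theta(\zeta)=\sum\alpha_i\zeta^i$ and $\mathcal B_\theta(\zeta)=1-\sum\beta_j\zeta^j$.

\begin{assumption}\label{a2}
The set $\Omega\subset\mathcal P$ is compact and convex. The set $\Omega_0$ is a compact subset of the interior of $\Omega$ and has non-empty interior. For $\theta\in\Omega_0$, the polynomials $\mathcal A_\theta$ and $\mathcal B_\theta$ have no common root.
\end{assumption}

The last requirement is the usual identifiability condition and is automatic for $q=1$. We do not require $Z_t(s)$ to have a fourth moment.

\begin{assumption}\label{a3}
For some $\kappa\ge\nu$, the surface $\Theta$ belongs to the class $\mathcal H$ of maps $\mathcal D\to\Omega_0$ whose derivatives of orders $1,\dots,\kappa_0$ are bounded by $C_\Theta$ and whose derivatives of order $\kappa_0$ are $(\kappa-\kappa_0)$-H\"older with constant $C_\Theta$. Here $\kappa_0=\lceil\kappa\rceil-1$ and $C_\Theta>0$.
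\end{assumption}

The smoothness assumption of \citet{AO} corresponds to $\kappa=2$.

\begin{assumption}\label{a4}
Every point of $\mathcal D$ lies within $Cm^{-1/2}$ of a site, and distinct sites are at least $cm^{-1/2}$ apart. Moreover, $m\to\infty$ and $T/\log m\to\infty$.
\end{assumption}

The surface, the design, the density $f$ and the point $s_0$ may change with $(m,T)$, provided that the constants in the assumptions stay fixed. All results are therefore uniform in these objects.

\subsection{Estimation of Parameter Surface}\label{sec:est}

For $\vartheta\in\mathcal P$ with first entry $\omega$, let $c_0(\vartheta)=\omega/\mathcal B_\vartheta(1)$ and $\sum_{i\ge1}c_i(\vartheta)\zeta^i=\mathcal A_\vartheta(\zeta)/\mathcal B_\vartheta(\zeta)$. Define
\[
h_t(s,\vartheta)=c_0(\vartheta)+\sum_{i\ge1}c_i(\vartheta)Z_{t-i}^2(s),\quad
\eta_t(s,\vartheta)=\frac{Z_t(s)}{h_t(s,\vartheta)^{1/2}},\quad
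X_t(s,\vartheta)=\nabla_\vartheta\log h_t(s,\vartheta).
\]
Then $h_t(s,\Theta(s))=\sigma_t^2(s)$. We omit the argument $\vartheta$ when it equals $\Theta(s)$, and put $J(s)=\E[X_t(s)X_t(s)^\top]$.

In all estimators, $Z_t$ is set to zero for $t\le0$. Let $t_0=\lceil\sqrt{T\log(mT)}\rceil$ and $n=T-t_0$, so that $n/T\to1$. Time averages are written $\av{G}=n^{-1}\sum_{t=t_0+1}^TG_t$. At an observed site $s$, the ordinary quasi-likelihood estimator is
\[
\hat\theta(s)=\arg\min_{\vartheta\in\Omega}Q(s,\vartheta),\qquad Q(s,\vartheta)=\av{\log h(s,\vartheta)+\eta^2(s,\vartheta)},
\]
and $\hat J(s)$ is the time average of $X_tX_t^\top$ at $(s,\hat\theta(s))$.

\paragraph{Contrasts.}
Fix an integer $k\ge\kappa$ with $k>\max(2\nu,\nu+1)$. Partition $\mathcal D$ into congruent square cells of side $\delta\asymp m^{-1/2}$. Let $\cC_j$ be the set of sites in cell $j$, choose $x_j\in\cC_j$, and give the label $0$ to the cell containing $s_0$. We take $\delta\sqrt m$ large enough that each cell has more than $k(k+1)/2$ sites. There are then numbers $d(s)$ with $\sum_{s\in\cC_j}d(s)^2=1$ and $\sum_{s\in\cC_j}d(s)P(s)=0$ for all polynomials $P$ of degree less than $k$. Put
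\[
v_j=\Var\sum_{s\in\cC_j}d(s)\eta_t(s),\qquad \Delta_jg=v_j^{-1/2}\sum_{s\in\cC_j}d(s)g(s),\qquad D_{jt}=\Delta_j\eta_t .
\]
The $v_j$ are taken as known until Theorem~\ref{t4}. For a trial surface $\vartheta:\cC_j\to\Omega$, define
\begin{equation}\label{psi}
D_{jt}(\vartheta)=\Delta_j\,\eta_t(\cdot,\vartheta(\cdot)),\qquad
\psi_j(\vartheta)=\bigl\langle X(x_j,\vartheta(x_j))\,\{D_j(\vartheta)^2-1\}\bigr\rangle .
\end{equation}
At $\vartheta=\Theta$, this is an average of martingale differences.

\paragraph{Weights.}
Let $b_*=m^{-1/(2\nu+2)}$ and take a bandwidth $b\ge b_*$ with $b\to0$. Sums over $j$ run over the $N\asymp mb^2$ cells with $\|x_j-s_0\|_\infty\le b$. Let $\phi_j$ be the vector of monomials of degree less than $k$ in $(x_j-s_0)/b$, starting with the constant. Put $\Gamma=N^{-1}\sum_j\phi_j\phi_j^\top$, and let $w_j$ be the first entry of $N^{-1}\Gamma^{-1}\phi_j$.

Since $\delta/b\to0$, the matrix $\Gamma$ is a Riemann sum for a Gram matrix over a rectangle with sides between $1$ and $2$. Its eigenvalues are thus bounded away from zero. Hence $|w_j|\le C/N$, and $\sum_jw_jP(x_j)=P(s_0)$ whenever $\deg P<k$.

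We also use weights $\ell(s)$, $s\in\cC_0$, with $\sum|\ell(s)|\le2$ and $\sum\ell(s)P(s)=P(s_0)$ whenever $\deg P<k$. For $\delta\sqrt m$ large enough, Markov's inequality bounds such a $P$ on the cell by $2\max_{\cC_0}|P|$, and the weights exist by duality \citep[Chapter~3]{Wend}. If $s_0$ is a site, $\ell$ is the unit mass at $s_0$.

\paragraph{Estimators.}
The \emph{polynomial estimator} fits $\vartheta_a(s)=\sum_{|i|<k}a_i\{(s-s_0)/b\}^i$ by solving
\begin{equation}\label{estP}
\Psi(a)=\frac1N\sum_j\phi_j\otimes\psi_j(\vartheta_a)=0 .
\end{equation}
Let $\hat a$ be a root closest to $a^{\rm in}=(\hat\theta(x_0),0,\dots,0)$, and set $\hat\Theta_P=\hat a_0$. The \emph{corrected estimator} uses $b=b_*$ and is explicit:
\begin{equation}\label{estC}
\hat\Theta_C=\sum_{s\in\cC_0}\ell(s)\hat\theta(s)+\sum_jw_j\hat J(x_j)^{-1}\psi_j(\hat\theta).
\end{equation}
Either estimator is set to $\hat\theta(x_0)$ if it is undefined.

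\begin{remark}
The form of \eqref{estC} explains the second entry of \eqref{rate}. The error $\hat\theta-\Theta$ is a random surface of size $T^{-1/2}$ and smoothness $\nu$. The contrasts measure this error, with noise that is only weakly correlated across cells. Smoothing these measurements leaves an error of order $T^{-1/2}\{b^\nu+(mb^2)^{-1/2}\}$, and $b_*$ balances the two terms.
\end{remark}

\subsection{Properties of the Estimators}

Assumptions~\ref{a1}--\ref{a4} are in force throughout. Put $b_0=(mT)^{-1/(2\kappa+2)}$. Then
\begin{equation}\label{rate2}
r_{m,T}=\{Tm\max(b_0,b_*)^2\}^{-1/2},\qquad b_0\ge b_*\iff T\le m^{(\kappa-\nu)/(\nu+1)} .
\end{equation}
Let $\hat\Theta$ be $\hat\Theta_P$ with bandwidth $b_0$ if $b_0\ge b_*$, and $\hat\Theta_C$ otherwise.

\begin{theorem}[Rate of Convergence]\label{t1}
Suppose that $\kappa\ge2\nu$, or that $T\ge m^{\nu/(\nu+1)}$. Then
\[
\hat\Theta-\Theta(s_0)=O_p(r_{m,T}+m^{-\kappa/2}).
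\]
If $s_0$ is an observed site, the term $m^{-\kappa/2}$ can be omitted.
\end{theorem}

For the limit distributions, put $Y_t(s)=J(s)^{-1}X_t(s)\{\eta_t^2(s)-1\}$ and
\[
U_t=\sum_{s\in\cC_0}\ell(s)Y_t(s)+\sum_jw_jJ(x_j)^{-1}X_t(x_j)\{D_{jt}^2-\eta_t^2(x_j)\}.
\]
Let $\hat U_t$ be the same expression evaluated with $\hat\theta$ and $\hat J$, and let $\hat V=\av{\hat U\hat U^\top}$.

\begin{theorem}[Asymptotic Normality]\label{t2}
(a) Let $\kappa\ge2\nu$ and $b_*\le b=O(b_0)$. Then
\[
\sqrt n\,\mu^{-1}\hat J(x_0)^{1/2}\{\hat\Theta_P-\Theta(s_0)-B_P\}\xrightarrow{d}\mathcal N(0,I),
\]
where
\[
\mu^2=2\sum_{j,j'}w_jw_{j'}\Cov(D_{jt},D_{j't})^2\asymp\frac1{mb^2},\qquad
B_P=\sum_jw_j\Theta(x_j)-\Theta(s_0)=O(b^\kappa).
\]
(b) Let $T/m^{\nu/(\nu+1)}\to\infty$. Then
\[
\sqrt n\,\hat V^{-1/2}\{\hat\Theta_C-\Theta(s_0)-B_C\}\xrightarrow{d}\mathcal N(0,I),
\]
where $B_C=\sum\ell(s)\Theta(s)-\Theta(s_0)=O(m^{-\kappa/2})$, and $B_C=0$ at an observed site. With probability tending to one, all eigenvalues of $\hat V$ have exact order $m^{-\nu/(\nu+1)}$.
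\end{theorem}

The next theorem shows that Theorem~\ref{t1} cannot be improved, even when $f$ is known.

\begin{theorem}[Minimax Lower Bound]\label{t3}
For all $\kappa,\nu>0$ there is $c>0$ such that, for every coordinate $i$,
\[
\liminf\ \inf_{\tilde\Theta}\ \sup_{\Theta\in\mathcal H}\mathbb P\bigl(|\tilde\Theta_i-\Theta_i(s_0)|\ge c\,r_{m,T}\bigr)\ge\tfrac14 ,
\]
where the infimum is over all estimators. If the distance from $s_0$ to the sites has exact order $m^{-1/2}$, then $r_{m,T}$ may be replaced by $r_{m,T}+m^{-\kappa/2}$.
\end{theorem}

Now let $f$ be unknown, with $\nu$ known. Let $\tilde v_j$ be the value of $v_j$ under the Mat\'ern density $f_1$. In \eqref{psi} we replace $v_j$ by
\[
\hat v_j=\frac{\tilde v_j}{\tilde v_0}\Bigl\langle\Bigl\{\sum_{s\in\cC_0}d(s)\,\eta(s,\vartheta^{\rm in}(s))\Bigr\}^2\Bigr\rangle ,
\]
with $\vartheta^{\rm in}\equiv\hat\theta(x_0)$ for the polynomial estimator and $\vartheta^{\rm in}=\hat\theta$ for the corrected one. Call the resulting estimator $\check\Theta$, and put $\mathcal G(\theta)=(\alpha_1/\omega,\dots,\alpha_q/\omega,\beta_1,\dots,\beta_p)$.

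\begin{theorem}[Unknown Covariance]\label{t4}
(a) Let $\kappa\ge2\nu$. Suppose either that $\kappa\le2$ and $f=f_\varrho$ with $\varrho$ in a compact subinterval of $(0,\infty)$, or that the contrasts in different cells are translates of one another, as can be arranged on a lattice. Then
\[
\mathcal G(\check\Theta)-\mathcal G(\Theta(s_0))=O_p(r_{m,T}+m^{-\kappa/2}).
\]
The lower bounds of Theorem~\ref{t3} also hold for each coordinate of $\mathcal G$.

(b) If the supremum in Theorem~\ref{t3} is also taken over $f=f_\varrho$, with $\varrho$ in an interval of positive length, then for the coordinates $\omega,\alpha_1,\dots,\alpha_q$ the bound holds with $T^{-1/2}$ in place of $r_{m,T}$.
\end{theorem}

For comparison, consider the estimator of \citet{AO} with a non-negative, compactly supported kernel. It minimises $\sum_uW_uQ(s_u,\vartheta)$ over $\Omega$, where the weights $W_u\ge0$ sum to one and vanish outside a shrinking neighbourhood of $s_0$. Call it $\hat\Theta_W$.

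\begin{proposition}\label{p1}
There are non-random $\Theta_W=\Theta(s_0)+o(1)$ such that
\[
\sqrt{n/2}\;J(s_0)^{1/2}(\hat\Theta_W-\Theta_W)\xrightarrow{d}\mathcal N(0,I).
\]
\end{proposition}

This is the limit variance for one time series, however many sites receive weight. In particular, a variance proportional to the sum of squared kernel weights, as in Theorem~2 of \citet{AO}, does not hold when $m\to\infty$.

\section{Rates under the Exponential Covariance}\label{sec:exp}

The simulations of \citet{AO} use the exponential covariance, for which $\nu=1/2$. With $\kappa=2$, Theorems~\ref{t1} and~\ref{t3} give the following minimax rates.
\begin{center}
\begin{tabular}{lccc}
\hline
 & $\log m\ll T\le m$ & $m\le T\le m^{5/3}$ & $T\ge m^{5/3}$\\
\hline
at an observed site & $(mT)^{-1/3}$ & $T^{-1/2}m^{-1/6}$ & $T^{-1/2}m^{-1/6}$\\
between sites & $(mT)^{-1/3}$ & $T^{-1/2}m^{-1/6}$ & $m^{-1}$\\
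\hline
\end{tabular}
\end{center}
For example, the rate at $m=T$ is $T^{-2/3}$. By Proposition~\ref{p1}, the kernel estimator is never rate-optimal at an observed site, and it is not rate-optimal between sites when $T=o(m^2)$. If the range is unknown, the second row still applies to $\beta_j$ and $\alpha_i/\omega$.

\section{Conclusion}\label{sec:concl}

Spatial contrasts of GARCH residuals carry information that pooled marginal likelihoods discard. They yield asymptotically normal estimators with the minimax rate for all $\kappa\ge2\nu$, provided that $T/\log m\to\infty$.

Several cases are not settled here. For $\nu\le\kappa<2\nu$ the lower bound is matched only when $T\ge m^{\nu/(\nu+1)}$, and for $\kappa<\nu$ we have only the lower bound. The tuning uses $\kappa$ and $\nu$. The assumptions exclude non-Gaussian innovations, a nugget effect and strongly clustered sites. We do not claim that the asymptotic constants are optimal, and we have not examined finite-sample performance.

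\appendix
\section{Appendix}

Appendix~\ref{A1} proves the results of Section~\ref{sec:model}. It uses five lemmas, which are proved in Appendix~\ref{A2} independently of Appendix~\ref{A1}. We first fix conventions for both parts. The constants $C$, $c>0$ and $\rho\in(0,1)$ may change from line to line. Fix $\nu'$ with $\nu/(\nu+1)<\nu'<\min(\nu,1)$.

\paragraph{Orders of magnitude.}
We write $G=\cO(\epsilon)$ if $\|G\|_\gamma\le C_\gamma\epsilon$ for every moment order $\gamma\ge1$, uniformly in the indices of cells, sites and time. We write $G_t=\cS(\epsilon)$ if $G_t=\sum_{L\ge0}G_{t,L}$, where $G_{t,L}$ is a time-invariant function of the fields $\eta_t,\dots,\eta_{t-L}$ and $\|G_{t,L}\|_\gamma\le C_\gamma\epsilon\rho_\gamma^L$ for every $\gamma$, with $\rho_\gamma<1$. By H\"older's inequality, both kinds of order multiply under products. Splitting $\sum_tG_{t,L}$ into $L+1$ sums of independent terms and using the Marcinkiewicz--Zygmund inequality gives
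\begin{equation}\label{avg}
G_t=\cS(\epsilon)\quad\Longrightarrow\quad\av G-\E G_t=\cO(\epsilon n^{-1/2}).
\end{equation}
If $G_t=\cS(1)$ are martingale differences with identity covariance, they have bounded fourth moments, and $\av{GG^\top}\to I$ in probability by \eqref{avg}. The martingale central limit theorem \citep[Theorem~3.2]{HH} then gives
\begin{equation}\label{clt}
\sqrt n\av G\xrightarrow{d}\mathcal N(0,I).
\end{equation}

\paragraph{A norm on each cell.}
Put $\Lambda_r=r^{\nu/k-1}$. Since $k>\nu+1$, we have $b\Lambda_\delta\to\infty$ whenever $b\ge b_*$. For $g:\cC_j\to\mathbb R$ let
\[
|g|_j=\inf_P\Bigl\{\sum_i|p_i|+\delta^{-\nu}\max_{s\in\cC_j}\bigl|g(s)-P(\Lambda_\delta(s-x_j))\bigr|\Bigr\},
\]
where $P(x)=\sum_ip_ix^i$ ranges over all polynomials. For vectors and matrices we add the norms of the entries. With $\osc g=\max_{\cC_j}|g-g(x_j)|$,
\begin{equation}\label{norm}
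\begin{gathered}
\max|g|\le|g|_j\le C\delta^{-\nu}\max|g|,\qquad |gg'|_j\le|g|_j|g'|_j,\\
\osc g\le2\delta^{\nu/k}|g|_j,\qquad|\Delta_jg|\le C|g|_j .
\end{gathered}
\end{equation}
These follow from $\|\Lambda_\delta(s-x_j)\|_\infty\le\delta^{\nu/k}\le1$. For the last one, $\Delta_j$ removes the monomials of degree below $k$, the others are at most $\delta^\nu$, and $v_j\asymp\delta^{2\nu}$ by Lemma~\ref{l3}. Taylor's formula gives $|\Theta-\Theta(x_j)|_j\le C(\Lambda_\delta^{-1}+\delta^{\kappa-\nu})$, so $|\Theta|_j\le C$.

\paragraph{Initial values.}
On compact subsets of $\mathcal P$ the $c_i$ decay geometrically and $\sum_{i\ge1}c_i<1$. For $i\ge1$, $c_i$ is a polynomial of degree at most $i$ with non-negative coefficients. Hence, uniformly on such sets, for some $\rho<1$ and every derivative $\partial^a$ of order $a$,
\begin{equation}\label{geo}
\sum_{i\ge1}c_i\rho^{-i}\le\rho,\qquad|\partial^ac_i|\le Ci^ac_i .
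\end{equation}
Setting $Z_t=0$ for $t\le0$ thus changes $h_t$ and its derivatives, for $t>t_0$ and uniformly in $\vartheta$, by a variable with mean $O(\rho^{t_0})$. This is $o((mT)^{-A})$ for every $A$. With probability tending to one, all $Z_t^2(s_u)$ and any fixed number of derivatives of $h_t(s_u,\cdot)$ are at most $(mT)^2$. So, for any fixed $A$, all our statistics and their first two derivatives change by at most $(mT)^{-A}$ on an event whose probability tends to one. Off this event we redefine the estimators using the infinite past. The errors $(mT)^{-A}$ are absorbed by the remainders below and are suppressed.

\subsection{Proofs of Estimator Properties}\label{A1}

\begin{proof}[Proof of Theorem~\ref{t1}]
\textbf{Step 1: the polynomial estimator.} Let $\kappa\ge2\nu$ and $b_*\le b=O(b_0)$, so that $b^\kappa=O((nN)^{-1/2})$. Write $J=J(s_0)$. Let $\vartheta_{a^*}$ be the Taylor polynomial of $\Theta$ at $s_0$ of degree $\kappa_0$, and put $g=\vartheta_{a^*}-\Theta$. On the cells in the window, $|\partial^ig|\le Cb^{\kappa-|i|}$ for $|i|\le\kappa_0$. Expanding around $x_j$ and using $b\Lambda_\delta\ge1$, we get
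\[
|\vartheta_a|_j\le C|a|,\quad \osc\vartheta_a\le C|a|\delta/b,\quad |g|_j\le C(b^\kappa+\delta^{\kappa-\nu}),\quad\osc g=o(b^\kappa).
\]
Since $\kappa\ge2\nu$, we have $|g|_j^2\le C(b^{2\kappa}+\delta^\kappa)=o(b^\kappa)$. By Lemma~\ref{l4}(i),
$\psi_j(\vartheta_{a^*})=\psi_j(\Theta)+\psi_j'(\Theta)g+\cO(|g|_j^2)$. Parts (iii) and (ii) of that lemma then give
\begin{equation}\label{Psi}
\Psi(a^*)=\frac1N\sum_j\phi_j\otimes\{\psi_j(\Theta)-Jg(x_j)\}+o_p((nN)^{-1/2}).
\end{equation}
This is $O_p((nN)^{-1/2})$, by Lemma~\ref{l3}(iii) applied conditionally on the past.

By Lemma~\ref{l5}, $a^{\rm in}-a^*=o_p(1)$. Choose $\epsilon_m\to0$ so slowly that $|a^{\rm in}-a^*|+|\Psi(a^*)|=o_p(\epsilon_m)$. Lemma~\ref{l4}(i) and (ii) show that
\[
\sup_{|a-a^*|\le\epsilon_m}\|\nabla\Psi(a)+\Gamma\otimes J\|=o_p(1).
\]
With probability tending to one, $a\mapsto a+(\Gamma\otimes J)^{-1}\Psi(a)$ is therefore a contraction of this ball into itself. Its fixed point is the only root in the ball, and equals $a^*+(\Gamma\otimes J)^{-1}\Psi(a^*)+o_p(|\Psi(a^*)|)$. It is thus the root closest to $a^{\rm in}$. Taking the first block and using $\sum_jw_jg(x_j)=-B_P$, we obtain
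\begin{equation}\label{linP}
\hat\Theta_P-\Theta(s_0)-B_P=J^{-1}\sum_jw_j\psi_j(\Theta)+o_p((nN)^{-1/2})=O_p((nN)^{-1/2}).
\end{equation}

\textbf{Step 2: the corrected estimator.} Let $T\ge m^{\nu/(\nu+1)}$ and $b=b_*$. Then $N^{-1/2}\asymp b_*^\nu\asymp\delta^{\nu/(\nu+1)}$ and $N=O(n)$. Put $e=\hat\theta-\Theta$. By Lemma~\ref{l5}, $|e|_j=\cO(n^{-1/2})$ and $e=\av Y+\cO(n^{-1})$. By Lemma~\ref{l2}(iii) and \eqref{avg}, $\osc e=\cO(n^{-1/2}\delta^{\nu'}+n^{-1})$. Lemma~\ref{l4}(i) and (ii) now give
\[
\psi_j(\hat\theta)=\psi_j(\Theta)-J(x_j)\av{Y(x_j)}+\cO(n^{-1/2}\delta^{\nu'}+n^{-1}).
\]
In particular $\psi_j(\hat\theta)=\cO(n^{-1/2})$. Also $\hat J-J=\cO(n^{-1/2})$, so by a union bound the matrices $\hat J(s_u)^{-1}$ are uniformly bounded with probability tending to one. Substituting in \eqref{estC} yields
\begin{equation}\label{linC}
\hat\Theta_C-\Theta(s_0)-B_C=\av U+O_p(n^{-1/2}\delta^{\nu'}+n^{-1}),\qquad\delta^{\nu'}=o(N^{-1/2}).
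\end{equation}
Write $U_t=U_t'+U_t''$, where
\[
U_t'=\sum_{s\in\cC_0}\ell(s)Y_t(s)-\sum_jw_jY_t(x_j),\qquad U_t''=\sum_jw_jJ(x_j)^{-1}X_t(x_j)(D_{jt}^2-1).
\]
The weights in $U_t'$ have bounded absolute sum and annihilate polynomials of degree below $k$. Hence $U_t'=\cS(b_*^\nu)$ by Lemma~\ref{l2}(ii). In $U_t''$, expand $X_t$ into the terms given by Lemma~\ref{l1}, which depend only on the past, and apply Lemma~\ref{l3}(iii) conditionally to each term. This gives $U_t''=\cS(N^{-1/2})$. As $\E U_t=0$, \eqref{avg} shows that the right side of \eqref{linC} is $O_p((nN)^{-1/2})$.

\textbf{Step 3.} If $b_0\ge b_*$, the hypothesis and \eqref{rate2} force $\kappa\ge2\nu$, and Step~1 applies. Otherwise they force $T\ge m^{\nu/(\nu+1)}$, and Step~2 applies. In both cases $(nN)^{-1/2}\asymp r_{m,T}$. Polynomial reproduction gives $B_P=O(b^\kappa)$ and $B_C=O(\delta^\kappa)$, and $B_C=0$ at a site.
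\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
(a) Put $\Xi_t=\sum_jw_j(D_{jt}^2-1)$. Its variance is $\mu^2$. By Lemma~\ref{l3}(iii), $\mu^2\asymp\sum w_j^2\asymp N^{-1}$ and $\Xi_t=\cO(\mu)$. By the same lemma and Lemma~\ref{l2}(iii), the martingale average $\sum_jw_j\psi_j(\Theta)-\av{X(s_0)\Xi}$ has variance $O(b^{2\nu'}/(nN))$. Apply \eqref{clt} to $\mu^{-1}J(s_0)^{-1/2}X_t(s_0)\Xi_t$, and use \eqref{linP} and $\hat J(x_0)-J(s_0)=o_p(1)$.

(b) Let $V=\Var U_t$. By Step~2 above, $\|V\|\le C/N$. For a unit vector $a$, Lemma~\ref{l3}(iii) gives
\[
\Var(a^\top U_t'')\ge c\sum_jw_j^2\,a^\top J(x_j)^{-1}a\ge c/N .
\]
By Lemma~\ref{l3}(ii), $\Cov(D_{jt}^2,\eta_t^2(s))=2\Cov(D_{jt},\eta_t(s))^2\le C\delta^{2\nu}$. Conditioning on the past therefore gives $\Cov(U_t',U_t'')=O(\delta^{2\nu})=o(1/N)$. Thus all eigenvalues of $V$ have exact order $1/N$, and \eqref{clt} applies to $V^{-1/2}U_t$. The remainder in \eqref{linC} is negligible because $N/n\to0$.

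Finally, on the event where the $\hat J^{-1}$ are bounded, Lemmas~\ref{l1}, \ref{l4}(i) and~\ref{l5} give $\hat U_t-U_t=\cO(n^{-1/2})$. Together with \eqref{avg} and $N/n\to0$, this yields $N(\hat V-V)=o_p(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
We use Le Cam's two-point method \citep[Chapter~2]{Tsy}. It suffices to find two surfaces that differ at $s_0$ by the stated order and whose laws $\mathbb P_0,\mathbb P_1$ for the data are at total variation distance at most $1/2$.

Take $\theta_0$ in the interior of $\Omega_0$, a coordinate vector $\mathbf e$, and a smooth $\chi:\mathbb R^2\to[0,1]$ supported in the open unit disc with $\chi(0)=1$. Put
\[
\Theta_0\equiv\theta_0,\qquad\Theta_1=\theta_0+\epsilon z\mathbf e,\qquad z(s)=\chi((s-s_0)/b).
\]
Both surfaces lie in $\mathcal H$ if $\epsilon\le c_1b^\kappa$ with $c_1$ small. If $b$ is the distance from $s_0$ to the sites, the two laws coincide. This gives the term $m^{-\kappa/2}$. From now on let $b=\max(b_0,b_*)$ and $\epsilon=c_1r_{m,T}$. By \eqref{rate2}, $\epsilon=c_1(Tmb^2)^{-1/2}\le c_1b^\kappa$.

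\textbf{Step 1: the divergence of one period.} Let $R$ be the covariance matrix of $(\eta_t(s_u))_u$, and write $\|\varphi\|_R^2=\varphi^\top R^{-1}\varphi$ for the vector of values of $\varphi$ at the sites. For $G=\operatorname{diag}(g_u)$ with $g_u>-1$,
\begin{equation}\label{KL}
\mathrm{KL}\bigl(\mathcal N(0,(I+G)R(I+G))\,\big\|\,\mathcal N(0,R)\bigr)=\sum_u\{g_u-\log(1+g_u)\}+\tfrac12\operatorname{tr}(R^{-1}GRG).
\end{equation}
Take $1+g_u=\sigma_t(s_u)/h_t(s_u,\Theta_1(s_u))^{1/2}$. We claim that, under $\Theta_0$, the mean of \eqref{KL} is at most $C\epsilon^2mb^2$.

The first sum has $O(mb^2)$ non-zero terms. Each is a regular functional in the sense of Lemma~\ref{l1} and vanishes to second order at $\vartheta=\theta_0$, so each has mean $O(\epsilon^2)$. The trace has mean $\epsilon^2\E\|\varphi\|_R^2$, where
\[
\varphi(s)=\epsilon^{-1}\{\eta_t(s,\theta_0+\epsilon z(s)\mathbf e)-\eta_t(s)\}=F(z(s),\boldsymbol\eta_t(s)).
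\]
By Lemma~\ref{l1} and the mean value theorem, $F$ is regular with constants independent of $\epsilon$. Also $F(0,\cdot)=0$.

Let $r_0=b^{k/(k-\nu)}$, so that $\Lambda_{r_0}=1/b$. Since $b\Lambda_\delta\to\infty$, we have $r_0\ge\delta$. Put $r_i=2^{-i}r_0$ for $0\le i\le M$, where $r_M\asymp\delta$, and let $\varphi_i=F(z,\boldsymbol\eta_t^{r_i})$. These functions vanish outside a disc of radius $b$. By Lemma~\ref{l2}(i),
\[
\E\|\varphi_0\|_{L^2}^2\le Cb^2,\qquad\E\|\varphi_i-\varphi_{i-1}\|_{L^2}^2\le Cb^2r_i^{2\nu},\qquad\E\|\varphi_i\|_{H^k}^2\le Cb^2r_i^{2\nu-2k}.
\]
Note that $r_0^{2\nu-2k}=b^{-2k}$. Interpolation between $L^2$ and the Sobolev space $H^k$ gives
\[
\E\|\varphi_0\|_{H^{\nu+1}}^2\le Cb^{-2\nu},\qquad\E\|\varphi_i-\varphi_{i-1}\|_{H^{\nu+1}}^2\le C(b/r_i)^2 .
\]
Moreover, $\varphi-\varphi_M$ is $\cO(\delta^\nu)$ at $O(mb^2)$ sites and zero at the others. Lemma~\ref{l3}(i) and Minkowski's inequality yield
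\[
(\E\|\varphi\|_R^2)^{1/2}\le C\Bigl\{b^{-\nu}+\sum_{i\le M}b/r_i+(mb^2)^{1/2}\Bigr\}\le C(mb^2)^{1/2},
\]
where the last step uses $b\ge b_*$. This proves the claim.

\textbf{Step 2: the initial state.} Let $\mathbb Q$ be the law of the data from a process $Z$ that follows the model $\Theta_0$ up to time $-T$ and satisfies $Z_t(s)=h_t(s,\Theta_1(s))^{1/2}\eta_t(s)$ afterwards. The chain rule and Step~1 give $\mathrm{KL}(\mathbb P_0\|\mathbb Q)\le CT\epsilon^2mb^2=Cc_1^2$. By Pinsker's inequality, it remains to show that $\|\mathbb Q-\mathbb P_1\|_{TV}\to0$.

Drive $Z$ and the stationary process $Z'$ with surface $\Theta_1$ by the same innovations for $-T<t\le0$. At each site, $\mathsf d_t=\E|Z_t^2-Z_t'^2|$ is bounded for $t\le-T$ and satisfies $\mathsf d_t\le\sum_{i\ge1}c_i\mathsf d_{t-i}$ for $-T<t\le0$. Induction and \eqref{geo} give $\mathsf d_t\le C\rho^{t+T}$ for all $t\le0$.

Condition on both histories up to time $0$. Along any common continuation, the two conditional variances at $(t,s_u)$ differ by at most
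\[
\mathsf g_{tu}=\sum_{i\ge t}c_i|Z_{t-i}^2(s_u)-Z_{t-i}'^2(s_u)|,\qquad\E\mathsf g_{tu}\le C\rho^{t+T}.
\]
Outside an event of probability $Cm\rho^{T/2}$, we have $\sum_{t,u}\mathsf g_{tu}\le\rho^{T/2}$. The variances are bounded below and $\|R^{-1}\|\le Cm^\nu$. So \eqref{KL} and the chain rule bound the divergence between the two conditional laws of the data by $Cm^\nu\rho^T$. Both bounds tend to zero because $T/\log m\to\infty$. Pinsker's inequality and convexity of total variation complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t4}]
(a) If the contrasts are translates of one another, $v_j/\tilde v_j$ does not depend on $j$. In the Mat\'ern case, $|f_\varrho-\varrho^{-2\nu}f_1|\le C(1+|\xi|)^{-2\nu-4}$. Then \eqref{four} below and $k>\nu+1$ give $|v_j-\varrho^{-2\nu}\tilde v_j|\le C\delta^{2\nu+2}$. In either case, uniformly in $j$,
\[
\lambda_j:=v_j/\hat v_j=\lambda\{1+O(\delta^\kappa)\},\qquad\lambda=1/\av{D_0(\vartheta^{\rm in})^2}.
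\]
Using $\hat v_j$ multiplies $D_{jt}(\vartheta)^2$ by $\lambda_j$. Let $M_\lambda$ multiply $\omega$ and the $\alpha_i$ by $\lambda$ and leave the $\beta_j$ unchanged. Then
\begin{equation}\label{hom}
h_t(s,M_\lambda\vartheta)=\lambda h_t(s,\vartheta),\qquad X_t(s,M_\lambda\vartheta)=M_\lambda^{-1}X_t(s,\vartheta),\qquad\mathcal G(M_\lambda\vartheta)=\mathcal G(\vartheta).
\end{equation}
It is enough to show that $\lambda=1+o_p(1)$ and $\check\Theta=M_\lambda\Theta(s_0)+O_p(r_{m,T}+\delta^\kappa)$.

For the polynomial estimator, $|\vartheta^{\rm in}-\Theta|_0=o_p(1)$, so $\lambda=1+o_p(1)$ by Lemma~\ref{l4}(i). The modified function $\check\Psi$ and its gradient therefore differ from those of $\Psi$ by $o_p(1)$ near $a^*$. The contraction argument applies again if $\epsilon_m\to0$ slowly enough. By \eqref{hom} and $\Psi(\hat a)=0$, we have $\check\Psi(M_\lambda\hat a)=O_p(\delta^\kappa)$, where $M_\lambda$ acts on each block. The new root is thus $M_\lambda\hat a+O_p(\delta^\kappa)$, and Theorem~\ref{t1} applies.

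For the corrected estimator, Lemmas~\ref{l4}(i) and~\ref{l5} give $\lambda=1+O_p(n^{-1/2})$. Write $M_\lambda=I+(\lambda-1)\dot M$. Differentiating \eqref{hom} in $\lambda$ gives $X_t(s,\vartheta)^\top\dot M\vartheta=1$. Hence $\hat J(s)^{-1}\av{X(s,\hat\theta(s))}=\dot M\hat\theta(s)$, and
\begin{align*}
\check\Theta-\hat\Theta_C&=\sum_jw_j(\lambda_j-1)\{\dot M\hat\theta(x_j)+\hat J(x_j)^{-1}\psi_j(\hat\theta)\}\\
&=(\lambda-1)\dot M\Theta(s_0)+O_p(n^{-1}+n^{-1/2}b_*^\kappa+\delta^\kappa).
\end{align*}
The remainder is $O_p(r_{m,T}+\delta^\kappa)$, as required. The lower bounds for $\mathcal G$ follow from the pairs of surfaces in the previous proof that perturb $\alpha_i$ or $\beta_j$.

(b) Fix $\varrho$ in the interior of the interval. Let $R_\lambda$ be the correlation matrix for the range $\varrho_\lambda=\lambda^{1/(2\nu)}\varrho$, and put $E_\lambda=R_1^{-1/2}(\lambda R_\lambda-R_1)R_1^{-1/2}$. For $1\le\lambda\le2$, the derivative of $\lambda f_{\varrho_\lambda}(\xi)$ in $\lambda$ is positive and has exact order $(1+|\xi|^2)^{-\nu-2}$. Hence $0\preceq E_\lambda\preceq C(\lambda-1)E_2$.

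Theorem~2 of \citet{Zhang} states that two centred Gaussian Mat\'ern fields with the same $\nu$ have equivalent laws on a bounded infinite set in dimension at most three if and only if they have the same value of $\text{variance}\times\text{range}^{-2\nu}$. By the Feldman--H\'ajek theorem, the standardised difference of their covariance operators is then Hilbert--Schmidt. The matrix $E_2$ is a compression of this operator, so $\|E_2\|_F\le C$ for every design.

Compare the constant surface $\theta_0$ and range $\varrho$ with the constant surface $M_\lambda\theta_0$ and range $\varrho_\lambda$, where $\lambda=1+c_1T^{-1/2}$. By \eqref{hom}, the divergence of one period is
\[
\mathrm{KL}(\mathcal N(0,I)\,\|\,\mathcal N(0,I+E_\lambda))\le\tfrac14\|E_\lambda\|_F^2\le Cc_1^2/T .
\]
Step~2 of the previous proof applies with innovations of range $\varrho_\lambda$ after time $-T$. The two values of $\omega$, and of each $\alpha_i$, differ by a constant multiple of $T^{-1/2}$.
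\end{proof}

\begin{proof}[Proof of Proposition~\ref{p1}]
Put $Q_W=\sum_uW_uQ(s_u,\cdot)$ and let $\Theta_W$ minimise $\E Q_W$. By Lemma~\ref{l1} and \eqref{avg}, both $Q_W$ and $\E Q_W$ differ from $\E Q(s_0,\cdot)$ by $o_p(1)$, uniformly on $\Omega$ and together with two derivatives. By \eqref{ident} below, both minimisers equal $\Theta(s_0)+o_p(1)$. In particular, $\nabla Q_W(\Theta_W)$ eventually has mean zero. By Lemmas~\ref{l1} and~\ref{l2}(iii), its summand at time $t$ is $X_t(s_0)\{1-\eta_t^2(s_0)\}+\cS(o(1))$. Taylor's formula and \eqref{avg} give $\hat\Theta_W-\Theta_W=\av{Y(s_0)}+o_p(n^{-1/2})$. Since $\Var Y_t(s_0)=2J(s_0)^{-1}$, the claim follows from \eqref{clt}.
\end{proof}

\subsection{The Approximating Smooth Process}\label{A2}

Let $z$ range over an open subset of a Euclidean space, and let $y=(y_0,y_1,\dots)$. Call $F(z,y)$ \emph{regular} if $F=\sum_{L\ge0}F_L(z,y_0,\dots,y_L)$ with smooth terms satisfying the following condition. For every compact set of values of $z$, every $a$ and every $\gamma\ge1$, there are $C$ and $\rho<1$ such that
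\[
\|\partial F_L(z,y)\|_\gamma\le C\rho^L
\]
for all partial derivatives $\partial$ in $(z,y)$ of order at most $a$, whenever the $y_i$ are independent $\mathcal N(0,\tau)$ with $1/2\le\tau\le1$. By Sobolev's inequality, a supremum over the compact set may be placed inside the norm. Regularity is preserved by sums, products, derivatives in $z$ and smooth changes of $z$.

Write $\boldsymbol\eta_t(s)=(\eta_t(s),\eta_{t-1}(s),\dots)$. Iterating \eqref{model} gives $h_t(s,\vartheta)=h(\Theta(s),\vartheta,\boldsymbol\eta_t(s))$, where
\begin{equation}\label{volt}
h(\theta,\vartheta,y)=c_0(\vartheta)+c_0(\theta)\sum_{l\ge1}\ \sum_{0<i_1<\dots<i_l}c_{i_1}(\vartheta)c_{i_2-i_1}(\theta)\cdots c_{i_l-i_{l-1}}(\theta)\,y_{i_1}^2\cdots y_{i_l}^2 .
\end{equation}
Put $\sigma^2(\theta,y)=h(\theta,\theta,y)$.

\begin{lemma}\label{l1}
The functions $\log h$ and $(\sigma^2/h)^{1/2}$ are regular in $z=(\theta,\vartheta)\in\mathcal P^2$, with terms that do not depend on $y_0$. Hence $X_t(s,\vartheta)$, $\eta_t(s,\vartheta)$ and their derivatives in $\vartheta$ are given by regular functions.
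\end{lemma}

\begin{proof}
Let $h^{[L]}$ be the value of $h$ when $y_i$ is set to zero for $i>L$. We take for $F_L$ the increments of the resulting approximations.

\textbf{Step 1.} The difference $h^{[L]}-h^{[L-1]}$ consists of the terms of \eqref{volt} with $i_l=L$. By \eqref{geo}, their coefficients sum to at most $C\rho^L$, and a derivative of order $a$ costs at most a factor $CL^a$ in expectation. Thus
\begin{equation}\label{inc}
\E|\partial^a(h^{[L]}-h^{[L-1]})|\le CL^a\rho^L .
\end{equation}

\textbf{Step 2.} Fix $L\ge1$, and let $\sigma_i^2$ and $h_i$ be the values at lag $i$ for the truncated sequence. With $\alpha_l=0$ for $l>q$,
\[
\sigma_i^2=\omega+\sum_{l=1}^p(\alpha_ly_{i+l}^2+\beta_l)\sigma_{i+l}^2,\qquad\sigma_i^2=c_0(\theta)\text{ for }i\ge L .
\]
We show that $\sigma_i^2/h_i=\cO(1)$, following \citet[Lemma~5.1]{BHK}. Since $\sigma_i^2\ge\beta_1\sigma_{i+1}^2$, the recursion gives $\sigma_i^2\le C(1+\sum_{l\le p}y_{i+l}^2)\sigma_{i+1}^2$. For fixed $M$ it follows that $\sigma_i^2\le\Pi\sigma_{i+l}^2$ for $1\le l\le M$, where $\Pi=C_M(1+\sum_{l\le M+p}y_{i+l}^2)^M$. If $i+M>L$, then $\sigma_i^2/h_i\le C\Pi$. Otherwise $h_i\ge c\sum_{l\le M}y_{i+l}^2\sigma_{i+l}^2$, so $\sigma_i^2/h_i\le C\Pi/\sum_{l\le M}y_{i+l}^2$. A $\chi^2_M$ variable has negative moments of all orders below $M/2$, and $M$ is arbitrary.

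\textbf{Step 3.} Each $\sigma_i^2$ is a sum of products of at most $L+1$ factors of the form $\omega$, $c_0(\theta)$ or $\alpha_ly_{i'}^2+\beta_l$. Every derivative of such a factor is bounded by a constant times the factor itself, because $q\le p$ and $\beta_l\ge c$. Hence $|\partial^a\sigma_i^2|\le CL^a\sigma_i^2$. From $h^{[L]}=c_0(\vartheta)+\sum_{i=1}^Lc_i(\vartheta)y_i^2\sigma_i^2$ we obtain
\[
|\partial^ah^{[L]}|\le CL^a\Bigl\{1+\sum_{i=1}^Lc_i(\vartheta)(1+y_i^2)\sigma_i^2\Bigr\}.
\]
Let $\alpha_l',\beta_l'$ be the entries of $\vartheta$, and let $\tilde c_i$ be the Taylor coefficients of $1/\mathcal B_\vartheta$. Induction on $h_i\ge\sum_l\beta_l'h_{i+l}$ gives $h^{[L]}=h_0\ge\tilde c_ih_i$. Also $c_i(\vartheta)=\sum_l\alpha_l'\tilde c_{i-l}\le C\sum_l\beta_l'\tilde c_{i-l}=C\tilde c_i$. By Step~2, $\partial^ah^{[L]}/h^{[L]}=\cO(L^{a+1})$. Since $h^{[L]}\ge c$ and $\E h^{[L]}\le C$, we also have $\log h^{[L]}=\cO(1)$.

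\textbf{Step 4.} Let $G_L$ be a given derivative of the $L$th approximation to $\log h$ or to $(\sigma^2/h)^{1/2}$. By Steps~2 and~3, each moment of $G_L$ grows at most polynomially in $L$. Moreover, $G_L$ is a fixed function of finitely many derivatives of the truncated $h$ and $\sigma^2$, with a gradient of polynomial growth on $\{h,\sigma^2\ge c\}$. These derivatives are bounded in $L^1$ by \eqref{inc}. The mean value theorem, the Cauchy--Schwarz inequality and \eqref{inc} give $\E|G_L-G_{L-1}|^\epsilon\le C\rho^L$ for some $\epsilon\in(0,1)$. The inequality $\E|G|^\gamma\le(\E|G|^\epsilon\,\E|G|^{2\gamma-\epsilon})^{1/2}$ extends the geometric decay to every $\gamma$.
\end{proof}

Let $\eta_t^r$ be the part of $\eta_t$ with frequencies $|\xi|\le1/r$, and define $\boldsymbol\eta_t^r$ accordingly. The next lemma shows that regular functionals inherit the spatial smoothness of the innovations.

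\begin{lemma}\label{l2}
Let $F$ be regular and let $r$ be small.

(i) Let $z(s)$ be non-random, with values in a compact set and $|\partial^iz|\le C\Lambda_r^{|i|}$ for $|i|\le k$. Then
\[
F(z(s),\boldsymbol\eta_t(s))-F(z(s),\boldsymbol\eta_t^r(s))=\cS(r^\nu),\qquad
\partial_s^iF(z(s),\boldsymbol\eta_t^r(s))=\cS(\Lambda_r^{|i|})\quad(|i|\le k).
\]
(ii) Let $\kappa\ge\nu$ and $F_t(s)=F(\Theta(s),\vartheta,\boldsymbol\eta_t(s))$. For $s,s_*\in\mathcal D$ with $\|s-s_*\|_\infty\le r$,
\[
F_t(s)=\sum_{|i|<k}p_{i,t}\{\Lambda_r(s-s_*)\}^i+r^\nu\mathcal R_t(s),\qquad p_{i,t}=\cS(1),\quad\mathcal R_t(s)=\cS(1),
\]
where $p_{i,t}$ does not depend on $s$. Consequently $\sup_{\vartheta\in\Omega}|F_t|_j=\cO(1)$, and for any $G_t=\cS(1)$ not depending on $s$,
\begin{equation}\label{fluct}
\bigl|\av{GF}-\E[G_tF_t]\bigr|_j=\cO(n^{-1/2}).
\end{equation}
(iii) In the setting of (ii), $F_t(s)-F_t(s_*)=\cS(r^{\nu'})$.
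\end{lemma}

\begin{proof}
(i) The field $\eta_t-\eta_t^r$ is independent of $\eta_t^r$ and has variance at most $Cr^{2\nu}\le1/2$. Every point on the segment from $\eta_t^r(s)$ to $\eta_t(s)$ thus has variance in $[1/2,1]$. Integrating the gradient of each $F_L$ along this segment gives the first claim. Next, $\int_{|\xi|\le1/r}|\xi|^{2k}f\le Cr^{2\nu-2k}=C\Lambda_r^{2k}$. By H\"older's inequality, $\partial^i\eta_t^r(s)=\cO(\Lambda_r^{|i|})$ for $|i|\le k$. The chain rule gives the second claim, since the number of terms is polynomial in $L$.

(ii) Replace $\Theta$ by its Taylor polynomial at $s_*$, at a cost $\cS(r^\kappa)$. Then replace $\eta$ by $\eta^r$, at a cost $\cS(r^\nu)$. Expand the resulting function of $s$ to degree $k-1$. By (i) the coefficients are as stated, and the remainder is $\cS((\Lambda_rr)^k)=\cS(r^\nu)$. The construction commutes with derivatives in $\vartheta$. Taking $r=\delta$ and $s_*=x_j$, Sobolev's inequality therefore gives the supremum bound. For \eqref{fluct}, apply \eqref{avg} to $G_tp_{i,t}$ and to $G_t\mathcal R_t(s)$ at the boundedly many $s\in\cC_j$.

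(iii) We have $\eta_t(s)-\eta_t(s_*)=\cO(r^{\nu'})$ because $\int|\xi|^{2\nu'}f\le C$. Also $|\Theta(s)-\Theta(s_*)|\le Cr^{\nu'}$. Integrate along the segment as in (i).
\end{proof}

\begin{lemma}\label{l3}
(i) Let $R$ be the covariance matrix of $(\eta_t(s_u))_u$. For $\varphi\in H^{\nu+1}(\mathbb R^2)$, evaluated at the sites, $\varphi^\top R^{-1}\varphi\le C\|\varphi\|_{H^{\nu+1}}^2$. Moreover $\|R^{-1}\|\le C\delta^{-2\nu}$.

(ii) We have $v_j\asymp\delta^{2\nu}$, and $|\Cov(D_{jt},\eta_t(s))|\le C\delta^\nu$ for all $s$.

(iii) For constants $a_j$, the variable $\sum_ja_j(D_{jt}^2-1)$ has variance of exact order $\sum a_j^2$ and is $\cO((\sum a_j^2)^{1/2})$. If the $\zeta_j$ are linear combinations of values of $\eta_t$, then $\Var\sum_jD_{jt}\zeta_j\le C\sum_j\Var\zeta_j$.
\end{lemma}

\begin{proof}
(i) Fourier inversion and the Cauchy--Schwarz inequality give $|\sum a_u\varphi(s_u)|^2\le C\|\varphi\|_{H^{\nu+1}}^2\,a^\top Ra$ for all $a$, which is the first claim. Any vector $x$ is interpolated by a sum $\varphi$ of smooth bumps with disjoint supports of radius $c\delta$. Then $\|\varphi\|_{L^2}\le C\delta|x|$ and $\|\varphi\|_{H^k}\le C\delta^{1-k}|x|$, so $\|\varphi\|_{H^{\nu+1}}\le C\delta^{-\nu}|x|$.

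(ii) Since $d$ annihilates polynomials of degree below $k$,
\begin{equation}\label{four}
\Bigl|\sum_{s\in\cC_j}d(s)e^{\mathrm i\xi\cdot s}\Bigr|\le C\min\{1,(\delta|\xi|)^k\}.
\end{equation}
As $k>2\nu$, the right side and its square both have integral $O(\delta^{2\nu})$ against $f$. The lower bound for $v_j$ follows from (i).

(iii) Let $\Sigma$ be the covariance matrix of $(D_{jt})_j$. The cells are disjoint, so (i) and (ii) give $\Sigma\succeq cI$. To prove $\Sigma\preceq CI$ we may assume $f=f_1$, because $f\le Cf_1$. The covariance is then a multiple of $\int_0^\infty e^{-\tau-|x|^2/(4\tau)}\tau^{\nu-1}d\tau$, whose derivatives of order $2k$ are $O(|x|^{2\nu-2k})$. Taylor's formula in both cells gives $|\Sigma_{jj'}|\le C(1+|x_j-x_{j'}|/\delta)^{2\nu-2k}$. The row sums are bounded because $k>\nu+1$.

With $A=\operatorname{diag}(a_j)$, the first variance is $2\operatorname{tr}(A\Sigma A\Sigma)\asymp\sum a_j^2$. All $L^\gamma$ norms of a centred Gaussian quadratic form are comparable. Finally, write $(D_{jt})_j=B_1x$ and $(\zeta_j)_j=B_2x$ with $x$ standard normal. Then $\Var(x^\top B_1^\top B_2x)\le2\|\Sigma\|\|B_2\|_F^2$.
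\end{proof}

For $s\in\cC_j$ put $\pi(s)=v_j^{-1/2}d(s)\Cov(D_{jt},\eta_t(s))$. Then $\sum_{\cC_j}\pi(s)=1$, and $|\pi(s)|\le C$ by Lemma~\ref{l3}(ii). Define
\[
A_jg=\sum_{s\in\cC_j}\pi(s)\,\E[X_t(x_j)X_t(s)^\top]\,g(s).
\]

\begin{lemma}\label{l4}
(i) At any $\vartheta:\cC_j\to\Omega$, the derivatives of orders $0$, $1$ and $2$ of $D_{jt}(\cdot)$ and of $\psi_j(\cdot)$ have norm at most $K(1+|\vartheta|_j)^{2k}$ with respect to $|\cdot|_j$. Here $K=\cO(1)$ does not depend on $\vartheta$.

(ii) We have $\sup_{|g|_j\le1}|\psi_j'(\Theta)g+A_jg|=\cO(n^{-1/2})$ and
\[
|A_jg-J(x_j)g(x_j)|\le C(\delta^{\nu'}\max|g|+\osc g).
\]
(iii) Let $g$ be non-random, with $|g|\le\epsilon_1$ and $|g|_j\le\epsilon_2$ on all $N$ cells. For constants $|a_j|\le C/N$,
\[
\sum_ja_j\{\psi_j'(\Theta)g+A_jg\}=O_p\bigl(\epsilon_1n^{-1/2}+\epsilon_2(nN)^{-1/2}\bigr).
\]
\end{lemma}

\begin{proof}
(i) Let $F_t(s,\vartheta)$ be $\eta_t(s,\vartheta)$ or one of its derivatives in $\vartheta$. Expand $F_t(s,\vartheta(s))$ in its second argument around $\vartheta(x_j)$ to degree $k-1$. By Lemma~\ref{l2}(ii) and \eqref{norm}, the polynomial part has cell norm at most $K(1+|\vartheta|_j)^{k-1}$. The remainder is at most $K(\osc\vartheta)^k\le CK\delta^\nu|\vartheta|_j^k$ at each site. Hence $|F_t(\cdot,\vartheta(\cdot))|_j\le CK(1+|\vartheta|_j)^k$. The derivatives of $D_{jt}$ are obtained by multiplying such functions by the directions and applying $\Delta_j$, so \eqref{norm} bounds them. The product rule and time averaging give the claim for $\psi_j$.

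(ii) Since $\nabla_\vartheta\eta_t(s,\vartheta)=-\frac12\eta_t(s,\vartheta)X_t(s,\vartheta)$,
\begin{equation}\label{der}
\psi_j'(\Theta)g=\av{(D_j^2-1)\nabla_\vartheta X(x_j)}\,g(x_j)-\av{X(x_j)D_j\,\Delta_j(\eta X^\top g)}.
\end{equation}
The first average is centred and $\cO(n^{-1/2})$. The second equals $\Delta_j(\mathcal Mg)$, where $\mathcal M(s)=\av{X(x_j)D_j\,\eta(s)X(s)^\top}$. Conditioning on the past shows that $\Delta_j((\E\mathcal M)g)=A_jg$. By \eqref{fluct} with $G_t=X_t(x_j)D_{jt}$, we have $|\mathcal M-\E\mathcal M|_j=\cO(n^{-1/2})$. Now \eqref{norm} proves the first claim. The second follows from the properties of $\pi$ and Lemma~\ref{l2}(iii).

(iii) The first term of \eqref{der} contributes $O_p(\epsilon_1n^{-1/2})$. At time $t$, each coordinate of the second term, summed with the weights $a_j$, has the form $\sum_jD_{jt}\zeta_{jt}$. Here $\zeta_{jt}$ is linear in $\eta_t$, with coefficients that depend on the past. By \eqref{norm} and Lemma~\ref{l2}(ii), $\E\zeta_{jt}^2\le C\epsilon_2^2/N^2$. By Lemma~\ref{l3}(iii), subtracting the conditional mean leaves a martingale difference with variance $O(\epsilon_2^2/N)$. The conditional mean is
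\[
\sum_ja_j\sum_{s\in\cC_j}\pi(s)X_t(x_j)X_t(s)^\top g(s)=\cS(\epsilon_1),
\]
and its expectation is $\sum_ja_jA_jg$. Apply \eqref{avg}.
\end{proof}

\begin{lemma}\label{l5}
Let $e=\hat\theta-\Theta$. At every site, $e=\cO(n^{-1/2})$ and $\hat J-J=\cO(n^{-1/2})$. Moreover $e=\av Y+\cO(n^{-1})$. If $n\ge m^c$ for some $c>0$, then $|e|_j=\cO(n^{-1/2})$.
\end{lemma}

\begin{proof}
Consider a strictly stationary GARCH process with positive coefficients, non-degenerate squared innovations and no common root of $\mathcal A_\theta$ and $\mathcal B_\theta$. Its expected quasi-likelihood criterion has a unique minimum at the true parameter, and the Hessian there is $J$, which is positive definite \citep[proofs of Theorems~2.1 and~2.2]{FZ}. By Lemma~\ref{l1}, the expected criterion is smooth in both the true and the trial parameter. Compactness of $\Omega_0\times\Omega$ gives
\begin{equation}\label{ident}
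\E Q(s,\vartheta)-\E Q(s,\Theta(s))\ge c|\vartheta-\Theta(s)|^2\qquad(\vartheta\in\Omega).
\end{equation}
It also follows that $J^{-1}$ is a smooth function of the true parameter near $\Omega_0$. Thus $Y_t$ is given by a regular function.

By \eqref{ident} and the definition of $\hat\theta$, we have $c|e|^2\le|e|\sup_\Omega|\nabla(Q-\E Q)|$. The supremum is $\cO(n^{-1/2})$ by \eqref{avg} and Sobolev's inequality. This proves the bound for $e$. The bound for $\hat J$ follows from \eqref{avg} and the mean value theorem.

The gradient $\nabla Q(s,\hat\theta(s))$ vanishes unless $\hat\theta(s)\in\partial\Omega$. That event has probability $O(n^{-A})$ for every $A$, so the gradient is $\cO(n^{-A})$ for every $A$. Fix $M\ge1$. Let $\mathcal T_s(x)$ be the Taylor polynomial of degree $M$ of $x\mapsto\nabla Q(s,\Theta(s)+x)$, and put $\Phi_s(x)=x-J(s)^{-1}\mathcal T_s(x)$. Then
\[
e(s)=\Phi_s(e(s))+\cO(n^{-(M+1)/2}).
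\]
The constant coefficient of $\Phi$ is $\av Y$. It and the linear coefficient are centred time averages of regular functionals, so their cell norms are $\cO(n^{-1/2})$ by \eqref{fluct}. The other coefficients have cell norms $\cO(1)$.

Define $e^{(0)}=0$ and $e^{(l+1)}=\Phi(e^{(l)})$. By \eqref{norm} and induction, $|e^{(l)}|_j=\cO(n^{-1/2})$. At each site the derivative of $\Phi_s$ is $\cO(n^{-1/2})$ between $e^{(l)}$ and $e$. A second induction gives $e-e^{(l)}=\cO(n^{-(l+1)/2})$ for $l\le M$. The case $l=1$ is $e=\av Y+\cO(n^{-1})$. If $n\ge m^c$, choose $M$ with $n^{-M/2}\le\delta^\nu$. Then
\[
|e|_j\le|e^{(M)}|_j+C\delta^{-\nu}\max_{\cC_j}|e-e^{(M)}|=\cO(n^{-1/2}).\qedhere
\]
\end{proof}

\end{document}
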